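# Direction Aware Bandwidth Sharing between Static and Mobile Users in an Infinite Cellular Network: The Optimal Heavy Traffic Delay on a Road Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite cellular network laid over a square grid of straight two-way roads. Each cell guarantees a data rate to its static users. The remaining capacity serves vehicles, which move at a common constant speed and carry their unfinished downloads from cell to cell. The remaining capacities are i.i.d., non-constant, bounded, bounded away from zero, and the same for all directions of motion. Demands are i.i.d., bounded and divisible.

We prove that, as the load $\rho$ tends to $1$, the least possible mean delay of the mobile users is $\Theta\big(\sqrt{\log(1/(1-\rho))}\big)$. The upper bound is attained by an explicit causal policy that meets the static guarantee in every slot. This policy knows the mean demand, the mean capacity, and the capacities in a finite neighbourhood of each cell. The lower bound holds even for centralized policies that know the future and meet the guarantee only on average. In contrast, time-invariant and translation-covariant policies that serve the same fraction of the backlog in every direction have mean delay $\Omega((1-\rho)^{-1/5})$. So does backlog-proportional processor sharing under constant demand.

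## 1 Introduction

The capacity that a base station can offer to vehicles differs from cell to cell, because radio conditions and the needs of static users differ. These differences do not average out over time. In a large network running close to its total capacity, many cells are therefore permanently overloaded. Such a network can be stable only because vehicles carry unfinished downloads to cells with capacity to spare.

Chattopadhyay, Błaszczyszyn and Altman [1] studied bandwidth sharing between static users and vehicles moving at constant speed along straight roads. They suggested that sharing should depend on the location and direction of the vehicles, and maximized mobile throughput subject to a guarantee for static users. Their users always have data to receive, and their throughput objective for an infinite network splits into one problem per cell [1, Section 8.1]. With finite demands this splitting fails, since data left unserved in one cell enters the next. The performance measure is then delay, and it depends on the network as a whole.

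In this paper, we determine the order of the optimal delay in heavy traffic on a grid of roads. A base station cannot steer vehicles. By choosing whom to serve, however, it decides in which direction unfinished work leaves its cell. We use this freedom to transport both the permanent mismatch between demand and capacity and the random fluctuations of demand. The resulting delay is of order $\sqrt{\log(1/(1-\rho))}$, and no policy improves on this order when the capacities are non-constant.

### 1.1 Related Work

Grossglauser and Tse [2] showed that mobility can increase capacity. For finitely many cells with Markovian mobility, capacity and stability were studied in [3], [4]. Borst and Simatos [5] analysed such a network in heavy traffic, where the usual $1/(1-\rho)$ scaling holds. Scheduling based on predicted trajectories was studied in [6].

The closest delay result that we know is due to Simatos and Simonian [7]. They obtain a $\log(1/(1-\rho))$ scaling for one representative processor sharing cell, with the rest of the network replaced by a fixed-point equation. Their model has no spatial variation of capacity and no optimization over policies.

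Permanent spatial disorder is central to the divisible sandpile [8], [9] and to parking processes [10]. Transport in those models is diffusive and uncontrolled. The factor $\sqrt{\log}$ appears in the planar matching theorem of Ajtai, Komlós and Tusnády [11], which concerns a single static transport problem. Our lower bound adapts their result, using the Lipschitz truncation method of [12]. Building a flow from averages at dyadic scales is also a known device; see [11], [13]. The idea of holding backlog in reserve to avoid idleness appears in Neely's utility–delay tradeoffs [14].

*We know of no earlier result giving the optimal heavy traffic delay of an infinite cellular network with random capacities.* The main difficulty is the upper bound. Transport must be causal, service cannot be negative, and only a fraction of order $1-\rho$ of the capacity may be wasted.

### 1.2 Organization and Our Contribution

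- Section 2 describes the model and its assumptions.
- Section 3 gives the lower bound for all policies.
- Section 4 gives a policy that matches this bound up to a constant factor.
- Section 5 gives polynomial lower bounds for two classes of policies that do not fully use the direction of motion.
- Section 6 discusses information requirements and the scope of the results, and Section 7 concludes.
- The proofs are in the appendix.

## 2 System Model

Time is slotted. There is one cell at each $x\in\mathbb Z^2$, and each row and column of $\mathbb Z^2$ is a two-way road.

- **Motion.** The directions are $\theta_0=(1,0)$, $\theta_1=(0,1)$, $\theta_2=-\theta_0$ and $\theta_3=-\theta_1$, with indices taken modulo $4$. Vehicles advance one cell per slot and never turn. We write $z=(t,x)\in\mathbb Z^3$ and $w_i=(1,\theta_i)$. Vehicles travelling together form a *convoy*, identified with a line $\{z+kw_i:k\in\mathbb Z\}$. Four convoys pass through each point $z$. Two distinct convoys meet at most once.

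- **Rates.** With its whole bandwidth, cell $x$ can deliver $R_{mobile}(x)$ data units per slot to vehicles, or $R_{static}(x)$ to static users. We call the collection of these rates the *map*. Static users require rate $R_0\ge0$ in every cell. The capacity left for vehicles is
$$c(x)=R_{mobile}(x)\big(1-R_0/R_{static}(x)\big).$$

- **Backlog.** At $z$, the convoy with direction $i$ requests $A_i(z)$ new data units. It is then offered service $d_i(z)\ge0$, where $\sum_i d_i(z)\le R_{mobile}(x)$. The remaining bandwidth goes to static users. Backlogs are zero at time $0$, and for $t\ge1$,
$$q_i(z)=\big(q_i(z-w_i)+A_i(z)-d_i(z)\big)^+.\tag{1}$$

**Assumption 1.** The pairs $(R_{mobile}(x),R_{static}(x))$ are i.i.d., with $R_{mobile}(x)\le1$ and $c(x)\ge c_{\min}>0$.

**Assumption 2.** The demands $A_i(z)$ are i.i.d., take values in $[0,1]$, have mean $\lambda$, and are independent of the map.

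The upper bounds of $1$ only fix the unit of data. Define
$$\bar c=\mathbf E c(0),\qquad \xi(x)=\bar c-c(x),\qquad \rho=4\lambda/\bar c,\qquad \varepsilon=\bar c-4\lambda=\bar c(1-\rho),$$
and let $L=\log(1/\varepsilon)$. In the heavy traffic limit $\varepsilon\downarrow0$, the law of the map is fixed. The law of the demands may change with $\varepsilon$ in any way allowed by Assumption 2.

## 3 A Delay Bound for All Bandwidth Sharing Policies

### 3.1 The Constrained Problem

A policy is any choice of the random variables $d_i(z)$. It is *causal* if decisions at time $t$ do not use demands after time $t$. It is *admissible* if the static users of every cell receive long run expected rate at least $R_0$. Equivalently, for every $x$, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E\Big[\sum_i d_i(t,x)\,\Big|\,\text{map}\Big]\le c(x).\tag{2}$$

Let $\mathcal B_R=\{-R,\dots,R\}^2$. The mean backlog per cell under a policy $\pi$ is
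$$Q(\pi)=\limsup_{R\to\infty}\limsup_{T\to\infty}\frac1{T|\mathcal B_R|}\sum_{t=1}^T\sum_{x\in\mathcal B_R}\sum_i\mathbf E q_i(t,x).$$
Following Little's formula, we call $Q(\pi)/(4\lambda)$ the *mean delay*.

### 3.2 The Lower Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\operatorname{Var}c(0)>0$. There are $\gamma,\varepsilon_0>0$, depending only on the law of $c(0)$, such that for $0<\varepsilon\le\varepsilon_0$ every admissible policy, causal or not, satisfies*
$$Q(\pi)\ge\gamma\sqrt{\log(1/\varepsilon)}.$$

*Proof.* See Appendix B. ∎

**Remark.** The net flow of work across a cell boundary is at most the backlog of the convoys crossing it. Any policy must therefore pay for transporting excess demand to spare capacity.

## 4 Direction Aware Algorithm for the Constrained Problem

### 4.1 The Algorithm

*Some notation.* For a function $f$ on $\mathbb Z^3$, let $S_if(z)=f(z-w_i)$. A function of $x$ alone is regarded as constant in time. Define
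$$\nabla_i=1-S_i,\qquad U_i^k=\frac1k\sum_{j=0}^{k-1}S_i^j,\qquad V_i^k=\frac1k\sum_{m=0}^{k-1}\sum_{j=0}^{m-1}S_i^j.$$
Thus $U_i^k$ averages over the last $k$ points of a convoy. These operators commute, and
$$\nabla_iV_i^k=1-U_i^k.\tag{3}$$
The coefficients of $V_i^k$ are nonnegative and at most those of $kU_i^k$.

Let $K\ge1$ be a sufficiently large constant depending only on $c_{\min}$. Set
$$\delta=c_{\min}/20,\qquad \ell=\lceil K\sqrt L\rceil,\qquad N=\lceil2\log_2(1/\varepsilon)\rceil,$$
$$k_n=2^n\ell,\qquad m_n=2^n\ell^2,\qquad \mu=\ell^{-6},\qquad \Lambda=\ell^{12}.$$
The scheduler draws fictitious i.i.d. demands for $t\le0$. These enter the formulas below but not the backlogs.

**Algorithm 1.**

*Step 1 (Balancing the map).* For $s\in\{0,1\}$ and $1\le n\le N$, put $\xi_s^0=\xi/2$ and $\xi_s^n=U_s^{m_n}\xi_{1-s}^{n-1}$. Define
$$F_s=\sum_{n=1}^NV_s^{m_n}\xi_{1-s}^{n-1},\qquad P_s(x)=\max_{j\in\mathbb Z}\big(|F_s(x+j\theta_s)|-\delta|j|\big),$$
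$$g_s(x)=\tfrac12(P_s+F_s)(x),\qquad g_{s+2}(x)=\tfrac12(P_s-F_s)(x-\theta_s).$$

*Step 2 (Spreading the demand).* Put $a_{i-1}^0=A_i-\lambda$ and $a_i^n=U_i^{k_n}a_{i-1}^{n-1}$ for $1\le n\le N$. Define
$$h_i=\sum_{n=1}^NV_i^{k_n}a_{i-1}^{n-1},\qquad p_i=A_i+\frac\varepsilon8-\nabla_i(g_i+h_i).\tag{4}$$

*Step 3 (Freezing unusual convoys).* The convoy with direction $i$ raises an *alarm* at $z$ if $|a_i^1(z)|>\delta$. It is *frozen* at $z$ if it raised an alarm at one of the points $z-jw_i$, $0\le j\le\ell^3$.

If no convoy is frozen at $z$, put $\hat p(z)=p(z)$. Otherwise, let $i\in\{0,1,2,3\}$ be the least direction of a frozen convoy, and put
$$\hat p_{i+1}(z)=\sum_jp_j(z)-3\mu,\qquad \hat p_j(z)=\mu\quad(j\ne i+1).$$

*Step 4 (Repair and service).* Put $e_i=p_i-\hat p_i$ and $b_{ij}=(e_i-e_j)/4$. Define
$$r_i=\sum_{j\ne i}\big(U_i^\Lambda+U_j^\Lambda-U_i^\Lambda U_j^\Lambda\big)b_{ij},\qquad d_i^*=\hat p_i+r_i.$$
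If all $d_i^*(z)$ are nonnegative and their sum is at most $c(x)$, offer $d(z)=d^*(z)$. Otherwise offer $d(z)=0$. □

### 4.2 Optimality of the Algorithm

**Theorem 2.** *Let Assumptions 1 and 2 hold. Algorithm 1 is causal and gives the static users of every cell rate at least $R_0$ in every slot. There are $C,\varepsilon_0>0$, depending only on $c_{\min}$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$\sup_{t,x}\sum_i\mathbf E q_i(t,x)\le C\sqrt{\log(1/\varepsilon)}.$$

*Proof.* See Appendix C. ∎

Theorems 1 and 2 together give our main result.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\operatorname{Var}c(0)>0$. As $\rho\uparrow1$, the infimum of the mean delay over admissible policies is*
$$\Theta\Big(\sqrt{\log\tfrac1{1-\rho}}\Big).$$
*The same holds over causal policies that meet the static guarantee in every slot.*

### 4.3 Remarks

- The field $F$ is a flow from overloaded to underloaded cells. Step 1 realizes it as the difference of two nonnegative backlogs travelling in opposite directions.

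- Step 2 passes each demand fluctuation from one direction to the next, over stretches of doubling length. A fluctuation of age $k$ is soon shared by order $k^2$ convoys. It then contributes order $k^{-2}$ to the backlog variance, which is summable in $k$.

- Under Steps 1 and 2 alone, we can only bound the probability of a negative $p_i$ by $e^{-\gamma\sqrt L}$. This is far larger than $\varepsilon$, so we cannot afford to discard those decisions. Step 3 corrects them without wasting capacity. Step 4 cancels the effect of the corrections exactly, through small exchanges at later intersections.

## 5 Bandwidth Sharing with Restricted Use of Direction

### 5.1 Direction Blind Sharing

Call a policy *direction blind* if
$$d_i(z)=\kappa(x)\big(q_i(z-w_i)+A_i(z)\big),$$
where $\kappa(x)\in[0,1]$ is a translation-covariant function of the whole map and does not depend on time. Such a policy uses location freely, but treats all waiting data in a cell alike. We require only (2) of it, and waive the per-slot bound on service.

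**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\operatorname{Var}c(0)>0$. There is $\gamma>0$ such that, for all sufficiently small $\varepsilon$, every direction blind policy satisfying (2) has*
$$Q(\pi)\ge\gamma\varepsilon^{-1/5},\qquad \liminf_{t\to\infty}\Big(\sum_i\mathbf E q_i(t,0)^2\Big)^{1/2}\ge\gamma\varepsilon^{-1/2}.$$

By *processor sharing* we mean dividing $c(x)$ in each slot among the four convoys in proportion to their waiting data.

**Corollary 2.** *Under the assumptions of Theorem 3, if $A_i(z)\equiv\lambda$, both bounds hold for processor sharing.*

*Proof of Theorem 3 and Corollary 2.* See Appendix D. ∎

### 5.2 Separate Bandwidth for Crossing Roads

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\operatorname{Var}c(0)>0$. There is $\gamma>0$ such that the following holds for all sufficiently small $\varepsilon$. If horizontal traffic receives at most half the capacity of each cell, in the sense that (2) holds for $d_0+d_2$ with $c(x)/2$ in place of $c(x)$, then $Q(\pi)\ge\gamma/\varepsilon$.*

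*Proof.* See Appendix E. ∎

## 6 Additional Discussion

### 6.1 Information Used by the Algorithm

Algorithm 1 uses $\lambda$, $\bar c$ and $c_{\min}$. The demand law is used only to draw the initial fictitious demands. Step 1 is computed once, from the capacities within distance $O(\varepsilon^{-2}L)$.

After initialization, the time-dependent inputs needed at $z$ are the current demands and quantities computed at earlier points of the four convoys through $z$. These quantities can be handed over together with the vehicles. Learning an unknown map, as in [1], is not treated here.

### 6.2 Scope of the Results

The results give orders of magnitude, and we have not optimized the constants. The network is infinite before $\rho$ tends to $1$.

Our model differs from [1] in three ways besides finite demands. The roads form a regular grid, all lanes have the same mean demand, and all vehicles in a cell see the same rate. The proofs do not cover Poisson line roads or cells with zero residual capacity.

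We do not claim that the exponent $1/5$ is sharp. Corollary 2 does not cover processor sharing with random demand.

## 7 Conclusion

On a grid of straight two-way roads, under Assumptions 1 and 2 with non-constant capacities, the optimal mean delay has order $\sqrt{\log(1/(1-\rho))}$. Neither knowledge of future demands nor freedom to postpone service to static users improves this order. Direction blind sharing, as defined in Section 5.1, has polynomial delay. Open problems include (i) the leading constant, (ii) the optimal order for Poisson line roads and direction dependent rates, and (iii) whether a rule based only on the four current backlogs and the local capacity can achieve polylogarithmic delay.

# Appendix

## A. Standard Tools

Throughout, $\varepsilon$ is sufficiently small. The positive constants $C$ and $\gamma$ may change from line to line. They do not depend on $\varepsilon$, $K$, the demand law or the policy.

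**Hoeffding's inequality [15].** Let $X=\sum_j\alpha_j(Y_j-\mathbf EY_j)$ with independent $Y_j\in[0,1]$, and write $\|X\|=(\sum_j\alpha_j^2)^{1/2}$. Then
$$\mathbf P(|X|>y)\le2\exp(-2y^2/\|X\|^2).$$
Consequently $\mathbf EX^4\le C\|X\|^4$. Also $\mathbf EX^2\le\|X\|^2$.

**Kingman's bound [16].** Consider a random walk started at $0$ whose i.i.d. increments have mean $-a<0$ and variance $v$. Its supremum has expectation at most $v/(2a)$.

**Maximal ergodic inequalities [17].** Let $Y\ge0$ be a stationary field on $\mathbb Z$ or $\mathbb Z^2$. Let $M(x)$ be the supremum of its averages over intervals, or squares, containing $x$. Then $\mathbf P(M(0)>y)\le C\,\mathbf EY(0)/y$ and $\mathbf EM(0)^4\le C\,\mathbf EY(0)^4$.

## B. Proof of Theorem 1

**Lemma 1.** *Let $\psi(x)\ge0$ be uniformly bounded functions of the map, with $|\psi(x)-\psi(x')|\le1$ for neighbouring $x,x'$. Every admissible policy satisfies*
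$$Q(\pi)\ge\limsup_{R\to\infty}\frac1{|\mathcal B_R|}\sum_{x\in\mathcal B_R}\mathbf E\big[(\xi(x)-\varepsilon)\psi(x)\big].$$

*Proof.* Let $\psi_R(x)$ be the minimum of $\psi(x)$ and the graph distance from $x$ to the complement of $\mathcal B_{R-1}$. It is $1$-Lipschitz. Put
$$Y_t=\sum_{x,i}\psi_R(x)q_i(t,x),\qquad Z_t=\sum_{x\in\mathcal B_R}\sum_iq_i(t,x).$$
By (1),
$$Y_t-Y_{t-1}\ge-Z_{t-1}+\sum_{x,i}\psi_R(x)(A_i-d_i)(t,x).$$
We may assume that $\limsup_TT^{-1}\sum_{t\le T}\mathbf EZ_t$ is finite. Then $\mathbf EY_T$ is bounded along some sequence $T\to\infty$. Sum over $t\le T$, take expectations, divide by $T$, and follow this sequence. By (2) and the boundedness of $d$,
$$\limsup_T\frac1T\sum_{t\le T}\mathbf EZ_t\ge\sum_x\mathbf E\big[\psi_R(x)(4\lambda-c(x))\big].$$
Here $4\lambda-c=\xi-\varepsilon$, and $\psi_R$ can differ from $\psi$ at only $O(R)$ sites of $\mathcal B_R$. Divide by $|\mathcal B_R|$ and let $R\to\infty$. ∎

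We now construct $\psi$. Let $\Delta$ be the lattice Laplacian and put $\varphi=(\varepsilon-\Delta)^{-1}\xi$. The Fourier symbol of $-\Delta$ is $\omega(k)=4-2\cos k_1-2\cos k_2$, which is comparable to $|k|^2$ on $[-\pi,\pi]^2$. Hence
$$\mathbf E[\xi(0)\varphi(0)]=\frac{\operatorname{Var}c(0)}{4\pi^2}\int\frac{dk}{\varepsilon+\omega(k)}\ge\gamma_1L$$
for some $\gamma_1>0$. Plancherel's identity gives $\|\varphi(0)\|^2\le C/\varepsilon$ and $\|\nabla_s\varphi(0)\|^2\le CL$ for $s=0,1$.

Let $M$ be the maximal function of $\sum_i|\nabla_i\varphi|$. By Appendix A, $\mathbf EM(0)^4\le CL^2$. We use the standard pointwise inequality (compare [18])
$$|\varphi(x)-\varphi(x')|\le C_0|x-x'|_1\big(M(x)+M(x')\big).$$
To obtain it, note that by the Poincaré inequality the averages of $\varphi$ over two nested squares containing $x$, both of side comparable to $r$, differ by at most $CrM(x)$. Sum over dyadic scales, from each of $x$ and $x'$ up to a square containing both.

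Fix a large constant $D$. Put $b=L^{1/4}\varepsilon^{-1/2}$ and
$$\Omega=\{x:M(x)\le D\sqrt L,\ |\varphi(x)|\le b\}.$$
For small $\varepsilon$, Markov's inequality gives $\mathbf P(0\notin\Omega)\le CD^{-4}$. On $\Omega$, the function $\varphi$ is Lipschitz with constant $\Gamma=2C_0D\sqrt L$. Let $\psi_0(x)$ be
$$\inf_{x'\in\Omega}\big(\varphi(x')+\Gamma|x-x'|_1\big),$$
truncated to $[-b,b]$. This field is translation covariant, $\Gamma$-Lipschitz, and equal to $\varphi$ on $\Omega$.

Put $\zeta=\varphi-\psi_0$, and evaluate all fields below at the origin. The variable $\nabla_s\zeta$ vanishes outside an event of probability $CD^{-4}$, and $|\nabla_s\zeta|\le|\nabla_s\varphi|+\Gamma$. By Cauchy–Schwarz,
$$\mathbf E(\nabla_s\zeta)^2\le CLD^{-2}+C\Gamma^2D^{-4}\le CLD^{-2}.$$
Since $\xi=(\varepsilon-\Delta)\varphi$, stationarity gives
$$\mathbf E[\xi\zeta]=\varepsilon\mathbf E[\varphi\zeta]+\sum_{s=0,1}\mathbf E[\nabla_s\varphi\,\nabla_s\zeta]\le CL^{1/4}+CL/D.$$
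For $D$ large and then $\varepsilon$ small, it follows that $\mathbf E[\xi\psi_0]\ge\gamma_1L/2$. Lemma 1 with $\psi=(\psi_0+b)/\Gamma$ yields
$$Q(\pi)\ge\frac{\gamma_1L/2-2\varepsilon b}{\Gamma}\ge\gamma\sqrt L.\qquad∎$$

## C. Proof of Theorem 2

Causality and the per-slot guarantee hold by construction. In this section, constants depend only on $c_{\min}$. Distances in $\mathbb Z^3$ are in the maximum norm.

### C.1 An exact identity

Step 3 preserves total service, so $\sum_ie_i=0$ and $\sum_{j\ne i}b_{ij}=e_i$. Since $b_{ij}=-b_{ji}$, we also have $\sum_ir_i=0$. By (3),
$$e_i-r_i=\sum_{j\ne i}(1-U_i^\Lambda)(1-U_j^\Lambda)b_{ij}=\nabla_iG_i,$$
where
$$G_i=V_i^\Lambda e_i-\sum_{j\ne i}V_i^\Lambda U_j^\Lambda b_{ij}.$$
Put $W_i=g_i+h_i+G_i$. Since $d_i^*=p_i-(e_i-r_i)$, equation (4) gives
$$A_i-d_i^*=\nabla_iW_i-\frac\varepsilon8,\qquad \sum_id_i^*=\sum_ip_i.\tag{5}$$

We have $|F_s|\le2m_N=O(\varepsilon^{-2}\ell^2)$. Thus only $|j|\le2m_N/\delta$ matters in the definition of $P_s$. It follows that every field in the construction is bounded by $\varepsilon^{-2}$ times a fixed power of $\ell$, and has a range of dependence bounded in the same way. For small $\varepsilon$, both bounds are less than $\varepsilon^{-3}/4$. All fields are jointly stationary on $\mathbb Z^3$.

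### C.2 Estimates for Steps 1 and 2

By (3),
$$\nabla_sF_s=\frac\xi2+y_s,\qquad y_s:=\sum_{n=1}^{N-1}\xi_{1-s}^n-\sum_{n=1}^N\xi_s^n,$$
$$A_i-\lambda-\nabla_ih_i=a_i^1-a_{i-1}^1+u_i,\qquad u_i:=\sum_{n=2}^Na_i^n-\sum_{n=2}^{N-1}a_{i-1}^n.$$

**Lemma 2.** *At every point,*
$$\|y_s\|+\|u_i\|\le C/\ell,\qquad \|y_0+y_1\|+\Big\|\sum_iu_i\Big\|\le C\varepsilon/\ell,\qquad \|F_s\|\le C\ell.$$
*Moreover, $h_i$ is the sum of a term bounded by $2\ell$ in absolute value and a term of norm at most $C$.*

*Proof.* The coefficients of $\xi_s^n$, as a linear form in $\xi$, are nonnegative and sum to at most $1$. They are at most $1/m_1$ for $n=1$. For $n\ge2$ they are at most $1/(m_{n-1}m_n)$, because the last two averages are along different axes. These numbers therefore also bound $\|\xi_s^n\|^2$.

Any three consecutive vectors $w_i$ are linearly independent. The same argument gives
$$\|a_i^2\|^2\le\frac1{k_1k_2},\qquad \|a_i^n\|^2\le\frac1{k_{n-2}k_{n-1}k_n}\quad(n\ge3).$$
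Summing norms proves the first bound. The second follows from $y_0+y_1=-\xi_0^N-\xi_1^N$ and $\sum_iu_i=\sum_ia_i^N$.

The first term of $h_i$ is bounded by $k_1=2\ell$. Its $n$-th term has norm at most $k_n\|a_i^n\|$, and these norms have a bounded sum over $n\ge2$.

Let $\alpha_n$ be the coefficient vector of the $n$-th term of $F_s$. Its entries are nonnegative and sum to at most $m_n$. They are at most $1$ for $n=1$, and at most $1/m_{n-1}$ for $n\ge2$. Hence
$$\|F_s\|^2=\sum_{n,n'}\langle\alpha_n,\alpha_{n'}\rangle\le m_1+2\sum_{n'=2}^N\sum_{n\le n'}\frac{m_n}{m_{n'-1}}\le m_1+8N\le C\ell^2.\qquad∎$$

Call a point *regular* if, for all $s$ and $i$, the following hold there:
$$|y_s|\le\frac\delta2,\qquad |u_i|\le\delta,\qquad |h_i|\le3\ell,\qquad |y_0+y_1|+\Big|\sum_iu_i\Big|\le\frac\varepsilon2.$$
By Lemma 2 and Hoeffding's inequality, a point is irregular with probability at most $Ce^{-\gamma\ell^2}$.

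We have $P_s\ge|F_s|$, so $g_i\ge0$. We also have $|\nabla_sP_s|\le\delta$, and
$$\nabla_sg_s=\tfrac12\nabla_s(F_s+P_s),\qquad \nabla_{s+2}g_{s+2}=\tfrac12\nabla_s(F_s-P_s).$$
Therefore, with the upper sign for $i=s$ and the lower sign for $i=s+2$,
$$p_i=\frac c4-\frac\varepsilon8+a_i^1-a_{i-1}^1+u_i-\frac{y_s\pm\nabla_sP_s}2.$$
At a regular point this gives
$$c-\varepsilon\le\sum_ip_i\le c,\qquad |p_i|\le2,\qquad |e_i|\le3.\tag{6}$$
At a regular point where no convoy raises an alarm, it also gives
$$p_i\ge c_{\min}/4-4\delta=\delta.\tag{7}$$
Consequently $\hat p_i\ge\mu$ at every regular point.

### C.3 Estimates for Steps 3 and 4

An alarm depends on $2\ell$ consecutive demands of one convoy. Call this set of demand variables its *window*. A given alarm occurs with probability at most $2e^{-4\delta^2\ell}$, and alarms with disjoint windows are independent.

Call $z$ *good* if both of the following hold:

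- All points within distance $5\Lambda$ of $z$ are regular.
- Among the alarms raised at these points, there are no $\ell$ with pairwise disjoint windows.

A union bound gives, for large $\ell$,
$$\mathbf P(z\text{ is not good})\le C\Lambda^3e^{-\gamma\ell^2}+\big(C\Lambda^3e^{-4\delta^2\ell}\big)^\ell\le e^{-\gamma'\ell^2},$$
where $\gamma'>0$ does not depend on $K$. Fix $K$ with $\gamma'K^2\ge20$. Then
$$\mathbf P(z\text{ is not good})\le\varepsilon^{20}.\tag{8}$$

**Lemma 3.** *If $z$ is good, then $d(z)=d^*(z)$ and $W_i(z)\ge-8\ell$ for every $i$.*

*Proof.* Among the alarms within distance $5\Lambda$, take a maximal family with disjoint windows. It has fewer than $\ell$ members, and the window of every other alarm meets one of their windows. Thus these alarms come from fewer than $\ell$ convoys, and number at most $4\ell^2$.

Within distance $4\Lambda$ of $z$, there are therefore at most $4\ell^2(\ell^3+1)\le8\ell^5$ points where some convoy is frozen. At the other points of this region, $e=0$.

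For $j\ne i$, the vectors $w_i,w_j$ are linearly independent. Hence all coefficients of $U_i^\Lambda$, $U_i^\Lambda U_j^\Lambda$ and $V_i^\Lambda U_j^\Lambda$ are at most $1/\Lambda$. By (6), at all points within distance $2\Lambda$ of $z$,
$$|r_i|+|G_i-V_i^\Lambda e_i|\le C\ell^5/\Lambda\le\mu.\tag{9}$$
At these points $d_i^*\ge0$, and $\sum_id_i^*\le c$ by (5) and (6). In particular $d(z)=d^*(z)$.

Now follow the convoy with direction $i$ backwards from $z$ for $2\Lambda$ steps. Call a point of this path a *crossing* if another convoy is frozen there. Two convoys meet at most once, so there are fewer than $\ell$ crossings. At every other point of the path:

- If our convoy is not frozen, then $e_i=0$.
- If it is frozen, then $\hat p_i=\mu$, so $d_i^*\le2\mu$.
- If it is frozen and raises no alarm there, then $e_i\ge\delta-\mu\ge\delta/2$, by (7).

Let $z'$ be the last point of the convoy, at or before $z$, at which it is not frozen. It lies at most $8\ell^5$ steps before $z$. We claim that
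$$\sum_{j=0}^{k-1}e_i(z'-jw_i)\ge-3\ell\qquad(0\le k\le\Lambda).\tag{10}$$
If our convoy raises no alarm at these $k$ points, negative terms occur only at crossings, and (10) follows from (6).

Otherwise, consider its latest alarm among these points. Since it is not frozen at $z'$, that alarm is followed, within the sum, by $\ell^3$ points at which it is frozen and raises no alarm. Negative terms occur only at crossings and alarms. The sum is therefore at least
$$(\ell^3-\ell)\delta/2-3(\ell+4\ell^2)\ge0.$$
This proves (10).

The quantity $V_i^\Lambda e_i(z')$ is an average of the sums in (10). Using (9), $g_i\ge0$ and $|h_i(z')|\le3\ell$, we obtain $W_i(z')\ge-6\ell-1$.

After $z'$ and up to $z$, our convoy is frozen. By (5), $\nabla_iW_i\ge-d_i^*$. Here $d_i^*\le1$ at crossings and $d_i^*\le2\mu$ elsewhere. Thus
$$W_i(z)\ge-6\ell-1-\ell-16\ell^5\mu\ge-8\ell.\qquad∎$$

**Lemma 4.** $\mathbf EW_i(z)\le C\ell$.

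*Proof.* We have $\mathbf Eh_i=0$. By (6), (8) and the probability of an alarm,
$$\mathbf E|e_j|\le C\ell^3e^{-4\delta^2\ell}+\varepsilon^{17}.$$
Hence $\mathbf E|G_i|\le C\Lambda\max_j\mathbf E|e_j|\le1$.

It remains to bound $\mathbf Eg_i$, which equals $\mathbf EP_s/2$ for $s\equiv i\pmod 2$. The difference $F_s(x+j\theta_s)-F_s(x)$ is, up to sign, the sum of $\xi/2+y_s$ over $|j|$ consecutive sites. Let $X_j$ be the sum of $\xi/2$ over those sites. Then
$$P_s(x)\le|F_s(x)|+\sum_{j\in\mathbb Z}\Big(|X_j|-\frac{\delta|j|}2\Big)^++\sum_{|j|\le\varepsilon^{-3}}\Big(|y_s(x+j\theta_s)|-\frac\delta2\Big)^+.$$
The first term has mean at most $C\ell$ by Lemma 2. The first sum has bounded mean by Hoeffding's inequality. The second sum has mean at most $C\varepsilon^{14}$ by (8). ∎

### C.4 The backlog

Fix $i$ and $z=(t,x)$. Iterating (1) gives
$$q_i(z)=\max_{0\le k\le t}\sum_{j=0}^{k-1}(A_i-d_i)(z-jw_i).$$
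Let $H=\lceil\varepsilon^{-3}\rceil$, and let $\chi_j$ indicate that $z-jw_i$ is not good. By Lemma 3 and the bounds in C.1, at the point $z-jw_i$ we have $d_i^*-d_i\le H\chi_j$ and $-W_i\le8\ell+H\chi_j$. Telescoping (5) gives
$$q_i(z)\le W_i(z)+8\ell+\varepsilon+\sup_{k\ge0}\sum_{j=0}^k\Big(2H\chi_j-\frac\varepsilon8\Big).$$

Split the indices $j$ into residue classes modulo $H$. Within a class, the variables $\chi_j$ depend on disjoint sets of capacities and demands, because the convoy moves in space. They are therefore i.i.d. By (8), each summand has mean at most $-\varepsilon/16$ and variance at most $4H^2\varepsilon^{20}$.

Apply Kingman's bound to each class and add the results. The supremum has mean at most $32H^3\varepsilon^{19}\le1$. Lemma 4 now gives $\mathbf Eq_i(z)\le C\ell$. Since $K$ depends only on $c_{\min}$, the theorem follows. ∎

## D. Proof of Theorem 3 and Corollary 2

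Under a direction blind policy, $\mathbf E[q_i(t,x)\mid\text{map}]$ increases in $t$ to a stationary field $\bar q_i(x)$, and $Q(\pi)=\sum_i\mathbf E\bar q_i(0)$. We may assume that this is finite, since otherwise both bounds are immediate. Put
$$\beta_i(x)=\bar q_i(x-\theta_i)+\lambda,\qquad B_s=\beta_s+\beta_{s+2},\qquad Q'=\mathbf E(B_0+B_1)=Q(\pi)+4\lambda.$$
The dynamics and (2) give
$$\bar q_i=(1-\kappa)\beta_i,\qquad \nu:=c-\kappa(B_0+B_1)\ge0.\tag{11}$$
Define the flux $\Phi_s(x)=\bar q_s(x)-\bar q_{s+2}(x+\theta_s)$. Then
$$\nabla_s\Phi_s=2\lambda-\kappa B_s,\qquad \nabla_0\Phi_0+\nabla_1\Phi_1=\xi-\varepsilon+\nu.\tag{12}$$
In particular $\mathbf E\nu=\varepsilon$. The definitions also give
$$|B_s(x+\theta_s)-B_s(x)|\le2,\qquad |\Phi_s(x)|\le\min\{B_s(x),B_s(x+\theta_s)\}.\tag{13}$$

### D.1 The second moment

Put $\Pi_s=(1-\kappa)\beta_s\beta_{s+2}$, so that $0\le\Pi_s\le B_s^2$. By (11),
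$$\Pi_s(x)=\bar q_s(x)\big(\bar q_{s+2}(x+\theta_s)+\lambda\big),\qquad \Pi_s(x+\theta_s)=\big(\bar q_s(x)+\lambda\big)\bar q_{s+2}(x+\theta_s).$$
Hence $\lambda\Phi_s(x)=\Pi_s(x)-\Pi_s(x+\theta_s)$. With (12), this gives
$$\lambda(\xi(x)-\varepsilon)\le\sum_{s=0,1}\big(2\Pi_s(x)-\Pi_s(x+\theta_s)-\Pi_s(x-\theta_s)\big).$$

Fix a smooth nonzero $f\ge0$ supported in $[-\frac12,\frac12]^2$. For a large integer $R\le1/\varepsilon$, multiply by $f(x/R)$ and sum by parts:
$$\lambda\Big(\sum_xf(x/R)\xi(x)-CR\Big)\le CR^{-2}\sum_{\mathcal B_R}(B_0^2+B_1^2).$$
By the central limit theorem, $R^{-1}\sum_xf(x/R)\xi(x)$ has a nondegenerate normal limit. Also $\lambda\ge\bar c/5$. Thus there is $\gamma_0>0$ such that, for all sufficiently large $R\le1/\varepsilon$,
$$\mathbf P\Big(\sum_{\mathcal B_R}(B_0^2+B_1^2)\ge\gamma_0R^3\Big)\ge\gamma_0.\tag{14}$$
Taking $R=\lfloor1/\varepsilon\rfloor$ yields $\sum_i\mathbf E\bar q_i(0)^2\ge\gamma/\varepsilon$. Conditional Jensen's inequality and monotone convergence give the second bound of the theorem.

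### D.2 The mean

We must exclude that the sum in (14) comes from a few very large backlogs.

**Lemma 5.** *There is $C_1$ such that, for large $H$, every square $\Sigma$ of side at most $H/100$ and each $s\in\{0,1\}$ satisfy*
$$\mathbf P\big(\max_\Sigma B_s>C_1H\big)\le C\big(Q'/H+H\varepsilon+e^{-\gamma H}\big).$$

*Proof.* Take $s=0$, the other case being identical, and put $\eta=\bar c/20$. Consider the event that every finite horizontal segment $J$ meeting $\Sigma$, with $|J|\ge H$, has these three properties:

1. At most $\eta|J|$ of its sites have $B_1>H/10$.
2. $\sum_J\nu\le\eta|J|$.
3. $\sum_Jc\ge(\bar c-\eta)|J|$.

Fix a site $o\in\Sigma$. Extending $J$ to reach the column of $o$ at most doubles its length.

If property 1 fails, (13) shows that $B_1>H/20$ at the corresponding sites in the row of $o$. Some interval containing $o$ then has average $B_1$ at least $\eta H/40$. By the maximal ergodic inequality, this has probability at most $CQ'/H$. The same inequality, applied to $\nu$ in each row of $\Sigma$, bounds the probability that property 2 fails by $CH\varepsilon$. Hoeffding's inequality and a union bound give $Ce^{-\gamma H}$ for property 3.

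Assume now that the event holds, and that $B_0(x)>C_1H$ for some $x\in\Sigma$. Let $I$ be the maximal horizontal segment containing $x$ on which $B_0>H$. By (13), $|I|\ge(C_1-1)H/2$.

Let $J\subseteq I$ be a finite segment containing $x$, with $|J|\ge H$. Since $\kappa B_0=(c-\nu)B_0/(B_0+B_1)$, the three properties give
$$\sum_J\kappa B_0\ge\tfrac{10}{11}(\bar c-3\eta)|J|\ge3\lambda|J|.$$
By (12), $\Phi_0$ decreases by at least $\lambda|J|$ across $J$. A stationary integrable field grows sublinearly along each row almost surely, so $I$ is finite. Take $J=I$. By (13), the flux on each of its two boundary edges has absolute value at most $H$. Hence $\lambda|I|\le2H$, a contradiction for large $C_1$. ∎

If $Q'>\varepsilon^{-1/5}$, the first bound of the theorem already holds. Otherwise take $R=\lfloor\varepsilon^{-4/5}\rfloor$ and $H=D\varepsilon^{-3/5}$, where $D$ is a large constant. Cover $\mathcal B_R$ by at most $C(R/H)^2$ squares as in Lemma 5. Then
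$$\mathbf P\Big(\max_s\max_{\mathcal B_R}B_s>C_1H\Big)\le C\Big(\frac{R^2Q'}{H^3}+\frac{R^2\varepsilon}H\Big)+o(1)\le\frac CD+o(1).$$
By Markov's inequality, $\sum_{\mathcal B_R}(B_0+B_1)\le DQ'R^2$ except with probability $C/D$. For $D$ large, both bounds hold together with the event in (14) with positive probability. Therefore
$$\gamma_0R^3\le C_1H\cdot DQ'R^2.$$
This gives $Q'\ge\gamma\varepsilon^{-1/5}$ and proves Theorem 3.

### D.3 Processor sharing

With constant demand, processor sharing maps the vector $\beta$ of waiting data in a cell to the backlogs $\beta_i(1-c/\sum_j\beta_j)^+$. This map is continuous and nondecreasing in every coordinate. Starting from zero, the backlogs therefore increase to a stationary limit.

If the limit has infinite mean, both bounds are immediate. Otherwise it satisfies (11) with $\kappa=\min\{1,c/\sum_j\beta_j\}$, and D.1 and D.2 apply. ∎

## E. Proof of Theorem 4

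Repeat the proof of Lemma 1 with the sums restricted to $i\in\{0,2\}$. The Lipschitz condition is then needed only along rows. The lower bound acquires a factor $1/2$, because $2\lambda-c/2=(\xi-\varepsilon)/2$.

Divide each row into blocks of $2n$ sites. On each block, let $\tau(j)=\min(j,2n-j)$ for $0\le j<2n$. Put $\psi=\tau$ on the block if $\sum\tau\xi>0$ there, and $\psi=0$ otherwise. This function is $1$-Lipschitz along rows.

We have $\sum\tau=n^2$. By the central limit theorem, $\mathbf E(\sum\tau\xi)^+\ge\gamma_2n^{3/2}$ for some $\gamma_2>0$ and all large $n$. Thus
$$Q(\pi)\ge\frac{\gamma_2n^{3/2}-\varepsilon n^2}{4n}.$$
Choosing $n=\lfloor(\gamma_2/(2\varepsilon))^2\rfloor$ gives $Q(\pi)\ge\gamma/\varepsilon$. ∎
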